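\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}

\title{A Short Proof of the Brownian Limit for Scheduled Traffic with Super-Heavy Tailed Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In scheduled traffic, customer $j$ has an appointment at time $j$ and shows up at time $j+\xi_j$, with independent and identically distributed perturbations $\xi_j$. Araman and Glynn proved that if the perturbations are positive and super-heavy tailed, then the centered and rescaled counting process converges to Brownian motion in $D[0,\infty)$. We give a short proof of this theorem. A counting identity expresses the variance through just two perturbations, and its asymptotics can then be read off from the tail assumption. Lindeberg's theorem gives the finite-dimensional limits, and one doubling inequality gives tightness in continuous time. The argument extends to all positive perturbations with a slowly varying tail. It also gives the finite-dimensional limit that Araman and Glynn found for positive perturbations with a Cauchy-like tail.
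\end{abstract}

\section{Introduction}

When a queue runs on appointments, its arrivals are random because customers do not keep to the schedule. The scheduled traffic model describes this by moving each point of a regular grid by a random amount, called its perturbation. The perturbations are independent and identically distributed (iid) random variables (rvs). The heavier their tail, the less of the regularity of the grid survives in the arrival stream.

The model goes back to \citet{Winsten59}. \citet{ACGX22} study a queue fed by it when the perturbations have a Pareto-like tail and finite mean, and \citet{DM26} study large deviations for many independent sources. For positive Pareto-like perturbations with tail exponent in $(0,1)$, \citet{AG12} proved a functional central limit theorem whose limit is a fractional Brownian motion with Hurst parameter below $1/2$. \citet{AG23} then showed that positive super-heavy tailed perturbations lead to ordinary Brownian motion. Their proof, the only one we know of, divides the customers into groups, expands a joint log moment generating function, and estimates the five tail sums that result. For tightness it uses convergence of moments and Lemma~2.1 of \citet{Taqqu75}, followed by an exponential moment argument for non-integer times. A closely related theorem of \citet{IJB18} on the $G/G/\infty$ queue covers the customers scheduled from time zero onward. There, tightness is proved using the Burkholder--Davis--Gundy inequality, Potter's bounds, chaining, and a separate estimate at the finest scale.

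The same model is studied as a perturbed lattice, and the variance of its counts was analyzed by \citet{GS75}. For symmetric stable perturbations, \citet[equation~(1.11)]{HJ06} write the variance as a truncated first moment; the variance identity in (\ref{eq:moments}) below is a discrete version for arbitrary distributions. They also recover covariances from variances, and remark that Lindeberg's theorem gives asymptotic normality of the counts. \citet{JS25} pass from regular variation of the variance to finite-dimensional Gaussian limits for a class of stationary point processes satisfying a mixing condition. Our treatment of the running maximum is an instance of the classical bisection method; see \citet{Serfling70} and \citet{Moricz76}.

In this paper, we combine these ideas into an elementary proof of the Brownian limit, with its hypotheses and conclusion unchanged; see Theorem~\ref{th:BM}. There are two main savings. First, the tail assumption enters through a single two-sided bound on the variance, (\ref{eq:sandwich}), so no generating functions or tail sums are needed. Second, bisection is applied to the supremum over real times, and requires only that the variance asymptotically doubles when time doubles. Hence the proof needs no theory of regular variation, no imported maximal inequality, and no separate tightness argument between integer times. Part of the same proof gives the limit in the Cauchy-like case; see Theorem~\ref{th:Cauchy}.

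\section{Description of Main Results}

Let $(\xi_j:j\in\mathbb Z)$ be iid positive rvs with distribution function $F$, and write $\bar F=1-F$. As in \citet{AG23}, the time between appointments is taken to be one. For $t\geq0$, define the counting process and its centered version by
\[
N_0(t)=\sum_{j\in\mathbb Z}I(0<j+\xi_j\leq t),\qquad S(t)=N_0(t)-\lfloor t\rfloor .
\]
Relabeling the customers shows that, as processes,
\begin{equation}\label{eq:stat}
S(m+\cdot)-S(m)\overset{\mathcal D}{=}S(\cdot)\qquad\text{for each integer }m\geq0 .
\end{equation}

The rv $\xi_0$ is called \emph{super-heavy tailed} if $\bar F$ never vanishes and, for some function $a(t)\leq t$,
\begin{equation}\label{eq:heavy}
\bar F(a(t))\sim\bar F(t)\qquad\text{and}\qquad a(t)=o\big(t\bar F(a(t))\big)
\end{equation}
as $t\to\infty$. For example, if $\bar F(t)\sim c(\log t)^{-\alpha}$ with $c,\alpha>0$, one can take $a(t)=t\bar F(t)^2$. Let $B$ be a standard Brownian motion, give $D[0,\infty)$ the Skorokhod $J_1$ topology, and put
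\[
X_n(t)=\frac{S(nt)}{\sqrt{n\bar F(n)}} .
\]

\begin{theorem}[\citealp{AG23}]\label{th:BM}
If $\xi_0$ is positive and super-heavy tailed, then $X_n\Rightarrow\sqrt2\,B$ in $D[0,\infty)$ as $n\to\infty$.
\end{theorem}

The proof is in Section~\ref{sec:proof1}. A remark after it shows that (\ref{eq:heavy}) can be weakened to slow variation of $\bar F$, at the price of quoting Karamata's theorem.

For the second result, put $X_n'(t)=S(nt)/\sqrt{\log n}$. Let $Z$ be the centered Gaussian process with $Z(0)=0$, $\var Z(t)=2$ for $t>0$, and $\cov(Z(s),Z(t))=1$ for distinct $s,t>0$.

\begin{theorem}[\citealp{AG23}]\label{th:Cauchy}
If $\xi_0$ is positive and $\bar F(t)\sim d/t$ as $t\to\infty$ for some $d>0$, then the finite-dimensional distributions of $X_n'$ converge to those of $\sqrt d\,Z$.
\end{theorem}

\section{Proof of Main Results}

Besides the Cram\'er--Wold device, we use two textbook facts.
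\begin{itemize}
\item[(A)] For each $n$, let $W_n$ be an $L^2$-convergent sum of independent centered rvs, all bounded in absolute value by a constant $\epsilon_n$. If $\epsilon_n\to0$ and $\var W_n\to\sigma^2<\infty$, then $W_n\Rightarrow\mathcal N(0,\sigma^2)$.
\item[(B)] Let $Y_n$ be random elements of $D[0,\infty)$ whose finite-dimensional distributions converge to those of $B$, and put
\[
w_n(\delta,T)=\sup\{|Y_n(t)-Y_n(s)|:\ s,t\in[0,T],\ |t-s|\leq\delta\}.
\]
If $\lim_{\delta\downarrow0}\limsup_n\Pro(w_n(\delta,T)>\epsilon)=0$ for all $\epsilon,T>0$, then $Y_n\Rightarrow B$ in $D[0,\infty)$.
\end{itemize}
Fact (A) is Lindeberg's theorem \citep[Theorem~7.2]{Bill68}, applied after discarding from each series a tail of variance at most $1/n$; when $\sigma=0$ it is Chebyshev's inequality. For (B), see \citet[Theorems~15.1 and~15.5]{Bill68} and, for the passage to the half-line, \citet[Section~16]{Bill99}.

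\subsection{Proof of Theorem~\ref{th:BM}}\label{sec:proof1}

For $t\geq0$, put
\[
\Delta=\big|\lceil\xi_0\rceil-\lceil\xi_1\rceil\big|,\qquad
v(t)=\e\min(t,\Delta),\qquad
Y_n(t)=\frac{S(nt)}{\sqrt{v(n)}} .
\]
The function $v$ is nondecreasing and $1$-Lipschitz. It is positive for $t>0$ because $\xi_0$ is unbounded. We will show that $v(n)\sim2n\bar F(n)$ and $Y_n\Rightarrow B$, which together give the theorem.

\paragraph{Step 1: Moments.}
We claim that, for every integer $m\geq0$,
\begin{equation}\label{eq:moments}
\e S(m)=0,\qquad \e S(m)^2=v(m),\qquad \e S(m)^4\leq v(m)+3v(m)^2 .
\end{equation}
The set $J(x)=\{j\in\mathbb Z:0<j+x\leq m\}$ is the block $\{1,\dots,m\}$ shifted to the left by $\lceil x\rceil$. Now $N_0(m)$ is a sum of independent indicators with means $p_j=\Pro(j\in J(\xi_0))$, and
\[
\sum_jp_j=\e|J(\xi_0)|=m,\qquad
\sum_jp_j(1-p_j)=\e|J(\xi_0)\setminus J(\xi_1)|=\e\min(m,\Delta).
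\]
This gives the mean and the variance. Writing $\eta_j$ for the centered indicators, we have $\e(\sum\eta_j)^4\leq\sum\e\eta_j^4+3(\sum\e\eta_j^2)^2$ for finite sums. Since $\eta_j^4\leq\eta_j^2$, Fatou's lemma gives the last claim.

\paragraph{Step 2: Growth of the variance.}
By (\ref{eq:heavy}), $\bar F(a(t))\to0$, so $a(t)$ is eventually positive; also $a(t)=o(t)$. Thus for $c\geq1$ and large $t$ we have $a(ct)\leq t\leq ct$, and so
\[
1\leq\bar F(t)/\bar F(ct)\leq\bar F(a(ct))/\bar F(ct)\to1 .
\]
Replacing $t$ by $t/c$, we see that $\bar F(ct)\sim\bar F(t)$ for every $c>0$; that is, $\bar F$ is slowly varying.

If $t\geq1$ and one of $\xi_0,\xi_1$ is at most $t$ while the other exceeds $3t$, then $\Delta\geq t$. In the other direction, positivity gives $\Delta\leq\max(\xi_0,\xi_1)$, so $\Delta\leq a(t)$ unless $\xi_0$ or $\xi_1$ exceeds $a(t)$. Hence, for large $t$,
\begin{equation}\label{eq:sandwich}
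2t\,F(t)\bar F(3t)\ \leq\ v(t)\ \leq\ a(t)+2t\,\bar F(a(t)).
\end{equation}
Both bounds are asymptotic to $2t\bar F(t)$. Therefore
\begin{equation}\label{eq:v}
v(t)\sim2t\bar F(t),\qquad\text{and}\qquad v(ct)/v(t)\to c\quad\text{for each }c\geq0 .
\end{equation}
Since $v$ is nondecreasing, the case $c=2$ shows that $v(t)\to\infty$.

\paragraph{Step 3: Finite-dimensional distributions.}
Apart from Step~1, this step uses only that $v(n)\to\infty$ and that $v(nt)/v(n)$ has a finite limit $g(t)$ for each $t\geq0$.

The difference $S(nt)-S(\lfloor nt\rfloor)$ is nonnegative and has mean at most $\e N_0(1)=1$. We may therefore replace $Y_n(t)$ by $\hat Y_n(t)=S(\lfloor nt\rfloor)/\sqrt{v(n)}$. For $s\leq t$, (\ref{eq:stat}), (\ref{eq:moments}) and the Lipschitz property of $v$ give
\begin{align}
\cov(\hat Y_n(s),\hat Y_n(t))
&=\frac{v(\lfloor ns\rfloor)+v(\lfloor nt\rfloor)-v(\lfloor nt\rfloor-\lfloor ns\rfloor)}{2v(n)}\nonumber\\
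&\to\frac{g(s)+g(t)-g(t-s)}{2}.\label{eq:cov}
\end{align}
Any finite linear combination $\sum_i\theta_i\hat Y_n(t_i)$ is a sum of independent centered terms, one for each customer, all bounded by $\sum_i|\theta_i|/\sqrt{v(n)}\to0$. By (A) and the Cram\'er--Wold device, the finite-dimensional limits of $Y_n$ are centered Gaussian with covariance (\ref{eq:cov}). In the present case $g(t)=t$, so this covariance equals $s$, as it does for $B$.

\paragraph{Step 4: Tightness.}
For integers $i\geq0$ and $m\geq1$, let
\[
M_i(m)=\sup_{t\in[0,m]}|S(im+t)-S(im)|,\qquad \mu(m)=\|M_0(m)\|_4 ,
\]
where $\|\cdot\|_4$ is the $L^4$ norm. By (\ref{eq:stat}), the law of $M_i(m)$ does not depend on $i$. Also $\mu(m)<\infty$, by (\ref{eq:moments}) and the bound $M_0(m)\leq N_0(m)+m$. Cutting $[0,2m]$ in half gives
\[
M_0(2m)\leq\max\big(M_0(m),M_1(m)\big)+|S(m)| .
\]
Since $\max(x,y)^4\leq x^4+y^4$, we obtain the doubling inequality
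\begin{equation}\label{eq:double}
\mu(2m)\leq2^{1/4}\mu(m)+\big(v(m)+3v(m)^2\big)^{1/4}.
\end{equation}
Put $r(m)=\mu(m)/\sqrt{v(m)}$ and divide (\ref{eq:double}) by $\sqrt{v(2m)}\sim\sqrt{2v(m)}$. Because $2^{1/4}/\sqrt2<0.9$ and $3^{1/4}/\sqrt2<1$, this gives
\[
r(2m)\leq0.9\,r(m)+1\qquad\text{for all large }m .
\]
Hence $C=\sup_{k\geq0}r(2^k)$ is finite.

Fix $\delta,T>0$, and for $n\geq1/\delta$ let $m$ be the power of $2$ in $[\delta n,2\delta n)$. The intervals $[im,(i+1)m]$ with $0\leq i\leq T/\delta$ cover $[0,nT]$. Two times at most $\delta n$ apart lie in the same interval or in adjacent ones, so
\[
w_n(\delta,T)\leq\frac{3}{\sqrt{v(n)}}\,\max_{0\leq i\leq T/\delta}M_i(m).
\]
Bounding the fourth power of the maximum by the sum of the fourth powers, and using (\ref{eq:v}), we get
\[
\e\,w_n(\delta,T)^4\leq(3C)^4\Big(\frac T\delta+1\Big)\frac{v(2\delta n)^2}{v(n)^2}\ \to\ 4(3C)^4\,\delta\,(T+\delta)
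\]
as $n\to\infty$. The limit tends to $0$ with $\delta$. Markov's inequality and (B) now give $Y_n\Rightarrow B$. \qed

\paragraph{Remark.}
The conclusion of Theorem~\ref{th:BM} holds whenever $\xi_0$ is positive and $\bar F$ is slowly varying. The lower bound in (\ref{eq:sandwich}) is still asymptotic to $2t\bar F(t)$. For the upper bound, use instead
\[
v(t)=\int_0^t\Pro(\Delta>x)\,dx\leq2\int_0^t\bar F(x)\,dx\sim2t\bar F(t),
\]
where the last relation is Karamata's theorem \citep[Proposition~1.5.8]{BGT89}. So (\ref{eq:v}) holds, and the other steps are unchanged. This class of tails is strictly larger. Indeed, (\ref{eq:heavy}) forces $a(t)\leq t\bar F(t)\leq t$ for large $t$, and hence $\bar F(t\bar F(t))/\bar F(t)\to1$. For the slowly varying tail $\bar F(t)=\exp(-\sqrt{\log t})$, $t\geq1$, this ratio tends to $e^{1/2}$.

\subsection{Proof of Theorem~\ref{th:Cauchy}}

Keep the notation of Section~\ref{sec:proof1}. Step~1 made no assumption on the tail, so it still applies. For integers $k\to\infty$,
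\[
\Pro(\Delta>k)=2\,\e\bar F(k+\lceil\xi_1\rceil)\sim2\bar F(k)\sim2d/k,
\]
by bounded convergence, since $\bar F(k+\lceil\xi_1\rceil)/\bar F(k)$ is at most $1$ and tends to $1$ almost surely. Therefore
\[
v(n)=\sum_{k=0}^{n-1}\Pro(\Delta>k)\sim2d\log n .
\]
As $v$ is monotone, Step~3 applies with $g(t)=I(t>0)$. By (\ref{eq:cov}), the Gaussian limit of $Y_n$ vanishes at time $0$, has variance $1$ at positive times, and has covariance $1/2$ between distinct positive times. Finally, $X_n'=\sqrt{v(n)/\log n}\;Y_n$, and the factor tends to $\sqrt{2d}$. \qed

\end{document}
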